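\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Sb}{\bar{\mathcal{S}}}
\newcommand{\Net}{\mathcal{F}_{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Input Convex Networks Need $\exp(d^{\Omega(1)})$ Neurons to Generate\\ Sinkhorn Least-Favorable Distributions from Gaussian Data}
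\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative methods for Sinkhorn distributionally robust hypothesis testing (SDRHT) produce least-favorable distributions by pushing kernel-smoothed training data through the gradient of an input convex network. Such generators are universal, but the known guarantees require size exponential in the dimension $d$. We prove that they cannot be made efficient, even for Gaussian training data. Once the sample size is slightly superlinear in $d$, no network with $\exp(d^{c})$ neurons can transport a constant fraction of one kernel-smoothed sample onto another. This holds for all depths, weights, and convex non-decreasing activations. As a result, there are radii at which the true least-favorable risk has its largest possible value, $2$, while every such generator attains only $o(1)$. With equal constant penalties and a large enough polynomial sample size, the generators attain a vanishing fraction of the optimal value. In contrast, an ordinary invertible flow with a few neurons per sample performs the same transport with exponentially small error. The lower bound also holds for a potential that is the value of a small quadratic program, so it does not follow from extension complexity. Its proof is based on a new curvature inequality for input convex networks, derived from a variation bound for martingales with few states.
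\end{abstract}

\section{Introduction}

A robust hypothesis test must perform well against every distribution in two ambiguity sets. Since the work of Huber and Strassen~\cite{huber,hs}, the standard way to design one has been to find a least-favorable pair of distributions and use its likelihood ratio. The risk of this pair also tells the user how reliable any test can be.

In data-driven problems, the ambiguity sets are often Wasserstein balls~\cite{gao} or Sinkhorn balls~\cite{sdro} around the empirical distributions. Sinkhorn balls have continuous least-favorable distributions, which define a detector on the whole sample space. Finding them is an infinite-dimensional problem, and the first algorithms discretized it into large conic programs~\cite{wx,wgx}.

Zhang, Liu, and Wang~\cite{zlw} proposed a generative alternative. By Brenier's theorem, each least-favorable distribution is the image of a kernel-smoothed sample under the gradient of a convex potential. They parameterize this potential by a Hyper Input Convex Neural Network (HyCNN)~\cite{hycnn}, which extends the architecture of~\cite{amos}. Input convex potentials also underlie convex potential flows~\cite{cpflow} and several neural optimal transport solvers~\cite{makkuva,korotin}. The guarantee in~\cite{zlw} uses on the order of $\varepsilon^{-d}$ neurons for accuracy $\varepsilon$, but it covers all Lipschitz convex functions. The potentials that arise in testing are determined by finitely many samples, so one might expect polynomial size to suffice for them. The scalability of the method depends on this. The same paper closes by asking whether it is better to parameterize the gradient directly, and how to retain convex potentials in very high dimension.

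Earlier results on input convex networks do not settle the matter. Approximation rates have been studied in fixed dimension~\cite{hycnn,park}, and depth lower bounds are known for exact representation~\cite{bakaev}. Hertrich and Loho~\cite{hl} obtain exponential size lower bounds from extension complexity, including one for uniform approximation of the maximum-weight matching function. Hertrich and Stargalla~\cite{hst} prove exponential bounds for the exact computation of combinatorial support functions using tropical circuits. These two size bounds concern maxout networks and worst-case inputs. A generator, however, may use smooth activations, may be wrong on most inputs, and need not approximate any prescribed potential. It only has to produce a good objective value.

We prove a lower bound in this setting. The contributions are as follows.
\begin{itemize}
\item \textbf{Optimality Gap:} For Gaussian training data, we bound the SDRHT objective of every pair of input convex generators with at most $\exp(d^{c})$ neurons. The bound falls far below the true optimum in both the constrained and the penalized problem (Theorem~\ref{thm-main}). It holds for all weights, and hence for every training algorithm.
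\item \textbf{Transport Barrier:} The image of one kernel-smoothed sample under such a generator is nearly singular to the other (Theorem~\ref{thm-singular}). These generators also cannot map a kernel-smoothed sample close to a Gaussian (Theorem~\ref{thm-brenier}). Unconstrained networks with a few neurons per sample do both. Direct parameterization of the map is therefore superpolynomially more efficient.
\item \textbf{Curvature Inequality:} The average curvature of an input convex network is controlled by its Bregman divergences at well-spread points, up to a factor polylogarithmic in its size (Theorem~\ref{thm-curvature}). General convex functions do not have this property.
\end{itemize}

Section~\ref{sec-model} gives the model and the main theorem. Section~\ref{sec-transport} presents the transport barrier, and Section~\ref{sec-curvature} the inequality behind it. Section~\ref{sec-conclusion} discusses the scope of the results. All proofs are in Appendix~\ref{app-proofs}.

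\noindent\textbf{Notations.} Write $[n]=\{1,\dots,n\}$ and $\gamma=\mathcal N(0,I_d)$. The Euclidean norm is $\|\cdot\|$, and $\Pi_S$ is the orthogonal projection onto a subspace $S$. For finite measures, $|\mu\wedge\nu|$ is the total mass of their minimum. The pushforward of $\mu$ by $T$ is $T_\#\mu$, and $W_2$ is the quadratic Wasserstein distance. If a convex function $\varphi$ is differentiable at $x$, its Bregman divergence is $D_\varphi(x',x)=\varphi(x')-\varphi(x)-\ip{\nabla\varphi(x)}{x'-x}$.

\section{Sinkhorn Robust Testing with Convex Generators}\label{sec-model}

\subsection{The Model}

For each hypothesis $k\in\{0,1\}$ we observe training samples $x_k^{(1)},\dots,x_k^{(n)}\in\R^d$. Given a regularization parameter $\epsilon>0$, the kernel-smoothed distributions are
\[
\PP_k^\epsilon=\frac1n\sum_{i=1}^n\mathcal K_k^{(i)},\qquad \mathcal K_k^{(i)}=\mathcal N(x_k^{(i)},\epsilon I_d).
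\]

\begin{definition}[Excess Sinkhorn Discrepancy]
For a probability measure $\PP$ on $\R^d$, let
\[
\Sb_k(\PP)=\inf\Big\{\frac{\epsilon}{n}\sum_{i=1}^n\KL(\PP^{(i)}\|\mathcal K_k^{(i)}):\ \frac1n\sum_{i=1}^n\PP^{(i)}=\PP\Big\},
\]
where the $\PP^{(i)}$ range over probability measures.\hfill$\Diamond$
\end{definition}

By~\cite[Proposition 1]{zlw}, this is the Sinkhorn discrepancy from the $k$th empirical distribution, with cost $\frac12\|x-z\|^2$ and Lebesgue reference measure, shifted to have minimum zero. Joint convexity of relative entropy gives
\begin{equation}\label{eq-kl}
\epsilon\,\KL(\PP\|\PP_k^\epsilon)\le\Sb_k(\PP).
\end{equation}
With the exponential generating function used in~\cite{zlw}, the optimal detector for densities $p_0,p_1$ has risk $\Phi^*(\PP_0,\PP_1)=2\int\sqrt{p_0p_1}\in[0,2]$. The least-favorable distributions solve one of
\begin{align}
&\sup\big\{\Phi^*(\PP_0,\PP_1):\ \Sb_0(\PP_0)\le\bar\rho_0,\ \Sb_1(\PP_1)\le\bar\rho_1\big\},\tag{SDRHT}\label{hard}\\
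&\sup\big\{\Phi^*(\PP_0,\PP_1)-\lambda_0\Sb_0(\PP_0)-\lambda_1\Sb_1(\PP_1)\big\},\tag{soft-SDRHT}\label{soft}
\end{align}
where $\bar\rho_k\ge0$ and $\lambda_k>0$. The generative method restricts these problems to $\PP_k=(\nabla\varphi_k)_\#\PP_k^\epsilon$, with $\varphi_k$ computed by a network of the following kind.

\begin{definition}[Input Convex Network]\label{def-net}
An input convex network of size $N$ consists of functions $u_1,\dots,u_N$ on $\R^d$ with
\[
u_i(x)=\bar\sigma_i(a_i(x)),\qquad a_i(x)=\sum_{l<i}u_l(x)\,v_{il}+A_i(x)\in\R^2 .
\]
Here $v_{il}\in\R_+^2$, the map $A_i:\R^d\to\R^2$ is affine, and $\bar\sigma_i:\R^2\to\R$ is convex and non-decreasing in each argument. The network computes $\varphi=u_N$.\hfill$\Diamond$
\end{definition}

The definition includes ReLU, softplus, maxout, and log-sum-exp units, and it allows arbitrary skip connections. The potentials of~\cite{zlw}, which add $\frac\alpha2\|x\|^2$ to a HyCNN of depth $L$ and width $h$, have size at most $Lh+d+1$. Affine changes of the input and positive rescalings of the output preserve size. We write
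\[
\Net=\big\{\varphi:\ \varphi\text{ is computed by an input convex network of size at most }\exp(d^{\beta/25})\big\}.
\]

\begin{assumption}[Training Data]\label{ass-data}
The constants $\epsilon>0$, $\beta\in(0,1/4)$, and $C_0\ge2$ are fixed.
\begin{enumerate}
\item The sample size satisfies $2d^{1+\beta}\le n\le d^{C_0}$.
\item The samples are $x_k^{(i)}=\mu_k^{(i)}+g_k^{(i)}$, where the $g_k^{(i)}\sim\gamma$ are independent. For each $k$, the deterministic means $\mu_k^{(i)}$ take at most two values, each of norm at most $\sqrt d$.
\end{enumerate}
\end{assumption}

After conditioning on component labels, part (II) covers the Gaussian mixtures in the synthetic benchmark of~\cite[Section 5.1]{zlw}. Throughout, ``with high probability'' means with probability tending to one as $d\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\epsilon,\beta,C_0$.

\subsection{The Optimality Gap}

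\begin{theorem}[Optimality Gap of Input Convex Generators]\label{thm-main}
Under Assumption~\ref{ass-data}, the following holds with high probability. For all $\varphi_0,\varphi_1\in\Net$ such that the distributions $\PP_k=(\nabla\varphi_k)_\#\PP_k^\epsilon$ have finite discrepancies,
\begin{equation}\label{eq-main}
\Phi^*(\PP_0,\PP_1)\le13\sqrt{\frac{d^{1+\beta}}{n}}+\frac{21\sqrt{\Sb_0(\PP_0)\,\Sb_1(\PP_1)}}{\epsilon\,d^{1-2\beta}} .
\end{equation}
Moreover, for all radii and penalties:
\begin{enumerate}
\item The optimal value of \eqref{hard} is at least $2\min\{1,\sqrt{\max_k\bar\rho_k/(8d)}\}$. Generators in $\Net$ attain at most $13\sqrt{d^{1+\beta}/n}+21\sqrt{\bar\rho_0\bar\rho_1}/(\epsilon d^{1-2\beta})$.
\item The optimal value of \eqref{soft} is at least $2/(1+16d\min_k\lambda_k)$. If $\sqrt{\lambda_0\lambda_1}\ge11/(\epsilon d^{1-2\beta})$, generators in $\Net$ attain at most $13\sqrt{d^{1+\beta}/n}$.
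\end{enumerate}
\end{theorem}

Appendix~\ref{app-main} contains the proof. The table below gives three instances. In the first, the ambiguity sets intersect, so no test beats random guessing in the worst case, yet every small generator reports a risk close to zero. The other two show that the failure does not require unequal parameters.

\begin{center}
\begin{tabular}{llll}
\toprule
Parameters & Sample size & True optimum & Best value in $\Net$\\
\midrule
$\bar\rho_0=8d,\ \bar\rho_1=1$ & $n\ge d^{1+2\beta}$ & $2$ & $o(1)$\\
$\bar\rho_0=\bar\rho_1=1$ & $n\ge d^3$ & $\Omega(d^{-1/2})$ & $O(d^{-1+2\beta})$\\
$\lambda_0=\lambda_1=1$ & $n\ge d^4$ & $\Omega(d^{-1})$ & $O(\sqrt{d^{1+\beta}/n})=o(d^{-1})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Transport Between Kernel-Smoothed Distributions}\label{sec-transport}

An unrestricted adversary can move a fraction $t$ of one class onto the other. This costs $O(td)$ and yields risk at least $2\sqrt t$. The next theorem rules out this move for small input convex generators. It does so even if the target density is first multiplied by a very large factor.

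\begin{theorem}[Near-Singularity]\label{thm-singular}
Let $\kappa=d^{1-2\beta}/10$. Under Assumption~\ref{ass-data}, with high probability, every $\varphi\in\Net$ satisfies
\[
\big|(\nabla\varphi)_\#\PP_k^\epsilon\wedge e^{\kappa}\,\PP_{1-k}^\epsilon\big|\le\frac{5d^{1+\beta}}{n},\qquad k\in\{0,1\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app-singular}. The same transport is easy for additive coupling flows~\cite{nice}, which are invertible and have explicit densities.

\begin{proposition}[A Small Invertible Generator]\label{prop-flow}
Under Assumption~\ref{ass-data}, with high probability, there is a composition $T$ of two additive coupling layers, with $4n$ ReLU units in total, such that
\[
|T_\#\PP_0^\epsilon\wedge\PP_1^\epsilon|\ge1-e^{-\Omega(d)},\qquad\Sb_0(T_\#\PP_0^\epsilon)\le8d .
\]
\end{proposition}

The construction is in Appendix~\ref{app-flow}. This flow attains $2-e^{-\Omega(d)}$ in the first row of the table. The next result shows that the obstacle comes from the architecture: an easily computed convex potential can succeed where all small input convex networks fail.

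\begin{theorem}[Approximation of the Brenier Map]\label{thm-brenier}
Let $n$ be as in Assumption~\ref{ass-data}, let $y_1,\dots,y_n\sim\gamma$ be independent, and let $T^*$ be the Brenier map from $\mathbb M=\frac1n\sum_j\mathcal N(y_j,I_d)$ to $\gamma$. With high probability:
\begin{enumerate}
\item Every $\varphi\in\Net$ satisfies $\|\nabla\varphi-T^*\|_{L^2(\mathbb M)}\ge W_2((\nabla\varphi)_\#\mathbb M,\gamma)\ge\frac14d^{1/2-\beta}$.
\item For $K=\operatorname{conv}\{y_1,\dots,y_n\}$, the convex function $\varphi_K=\frac12\dist(\cdot,K)^2$ satisfies $\|\nabla\varphi_K-T^*\|_{L^2(\mathbb M)}=O(\sqrt{\log d})$.
\item A residual network $T$ with one hidden layer of $2n$ ReLU units satisfies $\|T-T^*\|_{L^2(\mathbb M)}=O(\sqrt{\log d})$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app-brenier} for the proof. The zero map has error $\sqrt d$, so networks in $\Net$ improve on it by a factor of at most $4d^\beta$. The function $\varphi_K$ is the value of a quadratic program in $n$ variables. On bounded sets it therefore has accurate polyhedral lifts of polynomial size~\cite{btn}, which is why extension complexity cannot give part (I). Its conjugate $\varphi_K^*(p)=\frac12\|p\|^2+\max_j\ip{y_j}{p}$ is an input convex network of size $O(n)$. Thus small input convex networks are not even approximately closed under conjugation.

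Both lower bounds reduce to one statement: a small network cannot act as an approximate translation on many components while removing their original displacements.

\begin{proposition}[Few Components Can Be Translated]\label{prop-rigid}
Let $\epsilon,\beta,n$ be as in Assumption~\ref{ass-data}, let $r=d^{1/2-\beta}$, and let $y_1,\dots,y_n\sim\mathcal N(0,\epsilon^{-1}I_d)$ be independent. With high probability the following holds for all $\varphi\in\Net$ and $J\subseteq[n]$. Suppose there are points $z_j$ and Borel sets $E_j$ such that, for all $j,l\in J$:
\begin{enumerate}
\item $\gamma(E_j)\ge n^{-3}$;
\item for $\xi\in E_j$, the gradient $\nabla\varphi(y_j+\xi)$ exists and $\|\nabla\varphi(y_j+\xi)-z_j-\xi\|\le r$;
\item $\|z_j-z_l\|\le4\sqrt{d/\epsilon}$ and $\ip{y_j-y_l}{z_j-z_l}\le r\sqrt d$.
\end{enumerate}
Then $|J|<d^{1+\beta}$.
\end{proposition}

The proof is in Appendix~\ref{app-rigid}. The threshold is nearly optimal for small $\beta$. Indeed, if $|J|\le d^{1-2\beta}/2$ and $S=\operatorname{span}\{y_j:j\in J\}$, then $\varphi(x)=\frac12\|\Pi_{S^\perp}x\|^2$ satisfies the hypotheses with $z_j=0$.

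\section{A Curvature Inequality for Input Convex Networks}\label{sec-curvature}

A potential as in Proposition~\ref{prop-rigid} has curvature of order one in almost every direction, but a small Bregman divergence at many scattered points. This section shows that a small network cannot have both properties.

\begin{definition}[Spread Points]
Points $x_1,\dots,x_m\in\R^d$ are \emph{$q$-spread} if they affinely span $\R^d$ and, for every linear subspace $S$ of dimension at least $q$, at most $m/(2q)$ of them satisfy $\|\Pi_Sx_j\|<1$.\hfill$\Diamond$
\end{definition}

\begin{theorem}[Curvature Inequality]\label{thm-curvature}
There is an absolute constant $C$ with the following property. Let $\varphi$ be an input convex network of size $N$, and let $x_1,\dots,x_m$ be $q$-spread for an integer $q$ with $C\log^2(N+m)\le q\le d/4$. Let $z\in\R^d$ and $\tau>0$, and let $\mathcal G\subset\R^d$ be a bounded Borel set with $\gamma(\mathcal G)\ge e^{-q}$. Suppose that $\varphi$ is differentiable at $z+\tau G$ and
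\[
D_\varphi(x_j,z+\tau G)\le D\qquad\text{for all }G\in\mathcal G,\ j\in[m].
\]
Then there are a probability measure $\rho$ on $\mathcal G$ with $\E_\rho GG^\top\preceq10qI_d$ and a subspace $V$ of dimension at most $2q+1$ such that
\[
\Big|\tr\Big(\Pi_{V^\perp}\Cov_{G\sim\rho}\big(\nabla\varphi(z+\tau G),G\big)\Big)\Big|\le Cq^5D .
\]
\end{theorem}

The proof occupies Appendix~\ref{app-curvature}. For smooth $\varphi$ and Gaussian $G$, the covariance equals $\tau\,\E\nabla^2\varphi(z+\tau G)$, so the left side measures average curvature.

Backpropagation splits this covariance into contributions of rank at most three, each attached to one neuron. Bounding them separately loses a power of the depth, because they can cancel. We instead group them along a dyadic partition of the neurons. At every scale, the contributions outside certain low-dimensional subspaces have small total size, and the contributions inside these subspaces telescope. The subspaces come from the following lemma, whose bound does not depend on the number of steps except through $q$.

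\begin{lemma}[Martingales with Few States]\label{lem-mart}
Let $(X_t)_{t=0}^T$ be a finite Markov chain with at most $2^q$ time--state pairs. Let $\Theta_t=\Theta(t,X_t)\in\R_+^m$ be a martingale whose coordinates sum to $m$, and let $I=(j_1,\dots,j_q)$ be uniform on $[m]^q$. For each pair $(t,v)$ with $t<T$, there is a random vector $c\in\{0,\pm1\}^q$, jointly distributed with $I$ and satisfying $\Pr(c\ne0\mid I)\ge\frac12$, such that the seminorms
\begin{equation}\label{eq-seminorm}
\|y\|_{t,v}=\E\Big|\sum_{i=1}^qc_i\,y_{j_i}\Big|,\qquad y\in\R^m,
\end{equation}
satisfy $\sum_{t<T}\E\|\Theta_{t+1}-\Theta_t\|_{t,X_t}\le6q$.
\end{lemma}

Several ingredients have classical sources. The nonnegative decomposition of a Bregman divergence is a slack factorization in the sense of Yannakakis~\cite{yannakakis}, parallel to the formulation in~\cite{hl}. The dyadic recursion resembles those used for space-bounded computation~\cite{nisan}. Lemma~\ref{lem-mart} uses differences of sign vectors, as in Beck's partial coloring method~\cite{beck}. We also use a maximal-volume comparison of widths in the style of Mityagin and Henkin~\cite{mh}, and a rescaling in the style of Barthe and Forster~\cite{barthe,forster}. The versions we need are proved in full.

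\section{Conclusions and Discussions}\label{sec-conclusion}

Brenier's theorem shows that nothing is lost by generating least-favorable distributions from convex potentials. We have shown that almost the entire objective can be lost when the potentials are input convex networks with $\exp(d^c)$ neurons. This happens for ordinary Gaussian samples, and no choice of depth, activation, or optimizer avoids it. Proposition~\ref{prop-flow} and Theorem~\ref{thm-brenier} suggest two alternatives: parameterize the map directly, or define the convex potential through an optimization layer.

The results are asymptotic, and we have not optimized the exponent $\beta/25$. They concern the least-favorable objective and do not contradict the classification accuracies reported in~\cite{zlw}. They leave open the case $n\le d$, and the case in which both radii are of order $d$, where the two classes can meet halfway.

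\newpage
\appendix
\section*{Appendix}

\section{Summary of Notations and Standard Facts}

We use the parameters
\[
r=d^{1/2-\beta},\qquad\kappa=r^2/10,\qquad\tau=d^{-\beta/2},\qquad\text{so that}\quad\tau^2d=r\sqrt d .
\]
Appendix~\ref{app-curvature} is non-asymptotic, and there $\tau$ is arbitrary. Elsewhere $d$ is sufficiently large. Besides elementary Gaussian tail bounds, we use three published facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $\alpha$ have a density and finite second moment. Every probability measure with finite second moment is $T_\#\alpha$ for the gradient $T$ of some convex function, and every such $T$ satisfies $\E_\alpha\|T(\xi)-\xi\|^2=W_2^2(\alpha,T_\#\alpha)$~\cite[Theorem 2.12]{villani}.
\item $W_2^2(\alpha,\gamma)\le2\KL(\alpha\|\gamma)$~\cite{talagrand}. In particular, $W_2^2(\alpha,\gamma)\le2\log M$ if $\alpha\le M\gamma$.
\item $\int\exp(\dist(\xi,E)^2/4)\,\mathrm d\gamma(\xi)\le1/\gamma(E)$ for every Borel set $E$ of positive measure~\cite{maurey}.
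\end{enumerate}
Since $n\le d^{C_0}$, a union bound shows that, with high probability, all distinct vectors $g,\tilde g$ among the $g_k^{(i)}$ and all means $\mu$ satisfy
\begin{equation}\label{eq-typical}
\big|\|g\|^2-d\big|,\quad|\ip g{\tilde g}|,\quad|\ip g\mu|\quad\le\quad\sqrt d\log d .
\end{equation}
On this event, $\|x_0^{(i)}-x_1^{(i)}\|\le3.5\sqrt d$ for every $i$.

\section{Technical Analyses and Proofs}\label{app-proofs}

Theorem~\ref{thm-main} follows from Theorem~\ref{thm-singular}. Theorems~\ref{thm-singular} and~\ref{thm-brenier} use Proposition~\ref{prop-rigid}, which in turn uses Theorem~\ref{thm-curvature}.

\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}

\begin{proof}
Work on the event where \eqref{eq-typical} and Theorem~\ref{thm-singular} hold, and put $\eta=5d^{1+\beta}/n$.

\textbf{Step 1: Upper bounds.} By \eqref{eq-kl}, the density $f_k=\mathrm d\PP_k/\mathrm d\PP_k^\epsilon$ exists. Let $U_k=\{f_k>e^\kappa\}$. The function $f\log f-f+1$ is nonnegative, and it is at least $(\kappa-1)f$ when $f>e^\kappa$. Hence
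\[
\PP_k(U_k)\le\frac{\Sb_k(\PP_k)}{\epsilon(\kappa-1)} .
\]
On $U_k^c$ we have $\PP_k\le e^\kappa\PP_k^\epsilon$. Theorem~\ref{thm-singular}, applied to $\varphi_{1-k}$, gives $\int_{U_k^c}\min(p_0,p_1)\le\eta$. Since $\int\max(p_0,p_1)\le2$, the Cauchy--Schwarz inequality gives $\int_{U_k^c}\sqrt{p_0p_1}\le\sqrt{2\eta}$. Applying Cauchy--Schwarz also on $U_0\cap U_1$, we obtain
\[
\Phi^*(\PP_0,\PP_1)\le4\sqrt{2\eta}+2\sqrt{\PP_0(U_0)\PP_1(U_1)} .
\]
This proves \eqref{eq-main}, because $4\sqrt{10}<13$ and $2/(\kappa-1)\le21/d^{1-2\beta}$. The upper bound in (I) is immediate. The one in (II) follows from $\lambda_0\Sb_0+\lambda_1\Sb_1\ge2\sqrt{\lambda_0\lambda_1\Sb_0\Sb_1}$.

\textbf{Step 2: Lower bounds.} For $t\in[0,1]$, take $\PP_1=\PP_1^\epsilon$ and $\PP_0=(1-t)\PP_0^\epsilon+t\PP_1^\epsilon$. Then $\Phi^*\ge2\sqrt t$ and $\Sb_1(\PP_1)=0$. Using the components $(1-t)\mathcal K_0^{(i)}+t\mathcal K_1^{(i)}$ and convexity of relative entropy,
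\[
\Sb_0(\PP_0)\le\frac t{2n}\sum_i\|x_0^{(i)}-x_1^{(i)}\|^2\le8td .
\]
The roles of the classes can be exchanged. For (I), choose $t=\min\{1,\max_k\bar\rho_k/(8d)\}$. For (II), put $a=8d\min_k\lambda_k$ and $\sqrt t=1/(1+a)$. The objective is then at least $(2+a)/(1+a)^2\ge2/(1+2a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-singular}}\label{app-singular}

\begin{proof}
By symmetry, take $k=0$. Divide the data by $\sqrt\epsilon$ and replace $\varphi$ by $\epsilon^{-1}\varphi(\sqrt\epsilon\,\cdot)$, so that the kernels have identity covariance. Write $\tilde x_k^{(i)}=x_k^{(i)}/\sqrt\epsilon$. Work on the event where \eqref{eq-typical} holds and Proposition~\ref{prop-rigid} holds for $y_j=g_0^{(j)}/\sqrt\epsilon$.

Define
\[
T_{ji}(\xi)=\nabla\varphi(\tilde x_0^{(j)}+\xi)-\tilde x_1^{(i)},\qquad s_{ji}=|(T_{ji})_\#\gamma\wedge e^\kappa\gamma| .
\]
The mass of a minimum is subadditive in each argument. The quantity to be bounded is therefore at most $\frac1n\sum_j\min\{1,\sum_is_{ji}\}$. Call $j$ \emph{matched} if $s_{ji}\ge n^{-2}$ for some $i=i(j)$. Unmatched indices contribute at most $1/n$ in total. It suffices to show that fewer than $4d^{1+\beta}$ indices are matched.

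Fix a matched $j$, and write $T=T_{j,i(j)}$ and $s=s_{j,i(j)}$. Let $h\le1$ be the density of $T_\#\gamma\wedge e^\kappa\gamma$ with respect to $T_\#\gamma$. The probability measure $\alpha=s^{-1}(h\circ T)\gamma$ satisfies $\alpha\le n^2\gamma$ and $T_\#\alpha\le n^2e^\kappa\gamma$. Since $T$ is a convex gradient, (F1), (F2), and the triangle inequality give
\[
\E_\alpha\|T(\xi)-\xi\|^2\le\big(\sqrt{4\log n}+\sqrt{2\kappa+4\log n}\big)^2\le5\kappa=r^2/2 .
\]
Let $E_j$ be the set where $T$ is defined and $\|T(\xi)-\xi\|\le r$. Then $\alpha(E_j)\ge\frac12$, so $\gamma(E_j)\ge n^{-3}$.

Partition the matched indices into at most four classes according to the pair $(\mu_0^{(j)},\mu_1^{(i(j))})$. On one class $J$, with first mean $\mu$, consider the network $\varphi(\mu/\sqrt\epsilon+\cdot)$ and the points $z_j=\tilde x_1^{(i(j))}$. We have verified conditions (I) and (II) of Proposition~\ref{prop-rigid}. The means cancel in $z_j-z_l$, so \eqref{eq-typical} gives $\|z_j-z_l\|\le4\sqrt{d/\epsilon}$ and
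\[
\ip{y_j-y_l}{z_j-z_l}\le4\epsilon^{-1}\sqrt d\log d\le r\sqrt d .
\]
Hence each class has fewer than $d^{1+\beta}$ elements.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-flow}}\label{app-flow}

\begin{proof}
Split each vector as $x=(x',x'')$, with $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ coordinates. With high probability, \eqref{eq-typical} holds together with its analogues for both halves. Let $\Delta_i=x_1^{(i)}-x_0^{(i)}$. Let $h$ be the piecewise linear function that is $0$ below $d/8$ and $1$ above $d/4$; it uses two ReLU units. Define $T$ by the successive updates
\[
x''\leftarrow x''+\sum_lh\big(\ip{(g_0^{(l)})'}{x'}\big)\Delta_l'',\qquad
x'\leftarrow x'+\sum_lh\big(\ip{(g_1^{(l)})''}{x''}\big)\Delta_l' .
\]
Let $X=x_0^{(i)}+\sqrt\epsilon\,\xi$ with $\xi\sim\gamma$. Outside an event of probability $e^{-\Omega(d)}$, the noise changes each inner product by at most $d/16$. The noiseless inner product is $d/2+o(d)$ for $l=i$ and $o(d)$ otherwise. Thus only the term $l=i$ is active in each update, and $T(X)=X+\Delta_i$. This proves the first claim.

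The map $T$ is a volume-preserving bijection, and $\|T(x)-x\|=O(n\sqrt d)$ everywhere. Therefore
\[
\epsilon\,\KL(T_\#\mathcal K_0^{(i)}\|\mathcal K_0^{(i)})=\tfrac12\E\big[\|T(X)-x_0^{(i)}\|^2-\|X-x_0^{(i)}\|^2\big]=\tfrac12\|\Delta_i\|^2+o(1)\le8d .
\]
Averaging over $i$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-brenier}}\label{app-brenier}

\begin{proof}
Work on the event where \eqref{eq-typical} holds for the $y_j$ and Proposition~\ref{prop-rigid} holds with $\epsilon=1$.

For (I), the first inequality holds because $(\nabla\varphi,T^*)_\#\mathbb M$ is a coupling. Suppose the second fails, and put $\nu_j=(\nabla\varphi)_\#\mathcal N(y_j,I_d)$. Apply the transition kernel of an optimal coupling from $\frac1n\sum_j\nu_j$ to $\gamma$ to each $\nu_j$. This gives probability measures $\gamma_j$ with
\[
\frac1n\sum_j\gamma_j=\gamma,\qquad\frac1n\sum_jW_2^2(\nu_j,\gamma_j)\le r^2/16 .
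\]
Since $\gamma_j\le n\gamma$, (F2) shows that at least half of the indices satisfy $W_2(\nu_j,\gamma)\le r/\sqrt8+\sqrt{2\log n}\le r/2$. For these, (F1) gives $\E_\gamma\|\nabla\varphi(y_j+\xi)-\xi\|^2\le r^2/4$. By Markov's inequality, they satisfy the conditions of Proposition~\ref{prop-rigid} with $z_j=0$. This contradicts $n/2\ge d^{1+\beta}$.

For (II) and (III), note that $T^*_\#\mathcal N(y_j,I_d)\le n\gamma$. By (F1) and (F2), $\E_\gamma\|T^*(y_j+\xi)-\xi\|^2\le2\log n$. It suffices to prove a bound of the same order for each of the two proposed maps.

We have $\nabla\varphi_K(y_j+\xi)=\xi-v$, where $y_j+v$ is the projection of $y_j+\xi$ onto $K$. The projection inequality gives $\|v\|^2\le\ip\xi v$. Write $v=\sum_{l\ne j}w_l(y_l-y_j)$ with $w_l\ge0$. By \eqref{eq-typical},
\[
\frac d2\sum_lw_l\le-\ip{y_j}v\le2\sqrt d\,\|v\| .
\]
Hence $\|v\|\le4d^{-1/2}\max_{l\in[n]}\ip\xi{y_l-y_j}$. The right side has second moment $O(\log n)$, which proves (II).

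For (III), take $T(x)=x-\sum_lh(\ip{y_l}x)\,y_l$, with $h$ as in Appendix~\ref{app-flow}. Then $T(y_j+\xi)=\xi$ outside an event of probability $e^{-\Omega(d)}$, and the error is always $O(n\sqrt d)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-rigid}}\label{app-rigid}

\begin{proof}
Put $q=\lfloor d^{\beta/11}\rfloor$ and $m=\lceil d^{1+\beta}\rceil$.

\textbf{Step 1: The random points are spread.} We claim that, with high probability, $\|y_j\|\le2\sqrt{d/\epsilon}$ for all $j$ and
\begin{equation}\label{eq-spread}
\#\{j\in[n]:\|\Pi_Sy_j\|\le\log d\}<M:=\lceil d\log^2d\rceil\qquad\text{whenever }\dim S\ge q .
\end{equation}
It suffices to treat $\dim S=q$. The $q\times d$ matrices with orthonormal rows have a $(1/d)$-net in Frobenius norm of size at most $d^{2qd}$. For a fixed matrix $O$ in the net, the bound $\Pr(\chi_q^2\le u)\le(eu/q)^{q/2}$ for $u\le q$ gives $\Pr(\|Oy_j\|\le1+\log d)\le e^{-q}$. The probability that the norm bounds hold but \eqref{eq-spread} fails is thus at most $d^{2qd}n^Me^{-qM}=o(1)$. This proves the claim.

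On this event, suppose that $\varphi$ and $J$ satisfy (I)--(III) with $|J|=m$. We derive a contradiction.

\textbf{Step 2: Localization.} Fix $l\in J$ and define
\[
E=\{\xi\in E_l:\ \dist(\xi,E_j)<\tfrac12\log d\text{ for all }j\in J\}.
\]
By (F3), $\gamma(E)\ge n^{-3}-mn^3e^{-(\log d)^2/16}\ge\frac34n^{-3}$. Let $v_j=y_j-y_l+z_j-z_l$. Call $G\in\R^d$ \emph{regular} if
\[
d/2\le\|G\|^2\le2d\qquad\text{and}\qquad|\ip{v_j}G|\le r\|v_j\|\quad\text{for all }j\in J.
\]
A standard Gaussian vector is irregular with probability at most $\frac14n^{-3}$. Write $\xi\sim\gamma$ as $w+\tau G$, with independent $w\sim\mathcal N(0,(1-\tau^2)I_d)$ and $G\sim\gamma$. By Fubini's theorem, there is a value of $w$ for which
\[
\mathcal G=\{G\text{ regular}:\ w+\tau G\in E\}
\]
has $\gamma(\mathcal G)\ge\frac12n^{-3}\ge e^{-q}$. Fix $G'\in\mathcal G$ and put $\xi'=w+\tau G'$. For each $j\in J$, choose $\xi_j\in E_j$ with $\|\xi_j-\xi'\|<\frac12\log d$. Set $x_j=y_j+\xi_j$ and $z=y_l+w$.

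\textbf{Step 3: The Bregman divergences are small.} For $G\in\mathcal G$ and $x=z+\tau G$, condition (II) gives
\begin{align*}
x_j-x&=y_j-y_l+\tau(G'-G)+O(r),\\
\nabla\varphi(x_j)-\nabla\varphi(x)&=z_j-z_l+\tau(G'-G)+O(r),
\end{align*}
where $O(r)$ denotes a vector of that norm. All terms have norm $O(\sqrt d)$. By convexity, regularity, and (III),
\begin{align*}
D_\varphi(x_j,x)&\le\ip{x_j-x}{\nabla\varphi(x_j)-\nabla\varphi(x)}\\
&\le r\sqrt d+\tau\ip{v_j}{G'-G}+8\tau^2d+O(r\sqrt d)=O(\tau^2d).
\end{align*}
Perturb the $x_j$ slightly so that they affinely span $\R^d$. The bound $O(\tau^2d)$ persists, because $\varphi$ is continuous and $\nabla\varphi$ is bounded on $z+\tau\mathcal G$. By \eqref{eq-spread} and $M\le m/(2q)$, the points $x_j-\xi'$ are $q$-spread.

\textbf{Step 4: The curvature is large.} The size $N$ of $\varphi$ satisfies $\log^2(N+m)=O(d^{2\beta/25})=o(q)$. Apply Theorem~\ref{thm-curvature} after moving the origin to $\xi'$. It gives $\rho$ and $V$ with
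\[
\tr\big(\Pi_{V^\perp}\Cov_\rho(\nabla\varphi(z+\tau G),G)\big)=O(q^5\tau^2d).
\]
On $\mathcal G$ we have $\nabla\varphi(z+\tau G)=z_l+w+\tau G+O(r)$. Since $\|G\|^2\ge d/2$ and $\E_\rho GG^\top\preceq10qI_d$, the left side is at least
\[
\tau\Big(\frac d2-10q-10q(2q+1)\Big)-O(r\sqrt d)\ge\frac{\tau d}4 .
\]
Thus $q^5\tau=\Omega(1)$. This is false, since $q^5\tau\le d^{-\beta/22}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-curvature}}\label{app-curvature}

We need two further lemmas. The first turns a seminorm from Lemma~\ref{lem-mart} into a subspace. The second allows us to handle arbitrary network weights.

\begin{lemma}[From Seminorms to Subspaces]\label{lem-sub}
Let $x_1,\dots,x_m$ be $q$-spread, with $2q+2\le d$. Let $\|\cdot\|_*$ be a seminorm of the form \eqref{eq-seminorm}, with $I$ uniform and $\Pr(c\neq0\mid I)\ge\frac12$. Given $Y\in\R^m$, put $|y|_*=\min_{t\in\R}\|y-tY\|_*$. There is a subspace $V\subset\R^d$ of dimension $2q+1$ such that every vector $y=(\ip p{x_j}+s)_{j\in[m]}$ satisfies
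\[
\dist(p,V)\le4(2q+2)^2\,|y|_* .
\]
\end{lemma}

\begin{lemma}[Balancing]\label{lem-bal}
Let $f_1,\dots,f_Q$ be bounded nonnegative measurable functions on a probability space with measure $\nu$. There is a probability measure $\rho\ll\nu$ such that $f_i\rho/\E_\rho f_i\le4Q^2\nu$ whenever $\E_\rho f_i>0$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem-mart}}

\begin{proof}
Fix $I$, and let $\theta(t,v)=(\Theta(t,v)_{j_i})_{i\in[q]}$. Let $\chi$ be uniform on $\{\pm1\}^q$. We construct random variables $X'_t$, coupled with $\chi$, such that $X'_t$ has the law of $X_t$. Take $X'_0$ independent of $\chi$.

Given $X'_t=v$, draw $\tilde\chi$ independently from the conditional law of $\chi$ given $X'_t=v$, and put $c=(\chi-\tilde\chi)/2$. This defines the law of $c$ given $I$ for the pair $(t,v)$. Next draw two successors $w,\tilde w$ of $v$ from the transition kernel, independently of each other and of $\chi,\tilde\chi$. Put $\Delta=\theta(t+1,w)-\theta(t+1,\tilde w)$. Let $\varsigma$ be the sign of $\ip c\Delta$, chosen by a fair coin in case of a tie. Set $X'_{t+1}=w$ if $\varsigma=1$, and $X'_{t+1}=\tilde w$ otherwise.

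The law of $c$ given $v$ is symmetric. So, given $(v,w,\tilde w)$, each successor is selected with probability $\frac12$, and $X'_{t+1}$ has the required law. Moreover,
\[
\theta(t+1,X'_{t+1})=\tfrac12\big(\theta(t+1,w)+\theta(t+1,\tilde w)\big)+\tfrac12\varsigma\Delta .
\]
Given $v$, the first term is independent of $\chi$ and has mean $\theta(t,v)$. Exchangeability of $\chi,\tilde\chi$ and Jensen's inequality now give, conditionally on $X_t'=v$,
\[
\E\ip\chi{\theta(t+1,X'_{t+1})-\theta(t,v)}=\tfrac12\E[\varsigma\ip\chi\Delta]=\tfrac12\E|\ip c\Delta|\ge\tfrac12\E\big|\ip c{\theta(t+1,w)-\theta(t,v)}\big| .
\]
Average over $v$ and sum over $t$. The left side telescopes to at most $\E\|\theta(T,X_T)\|_1$, whose average over $I$ is $q$. Hence the seminorms defined so far have total sum at most $2q$.

If $\Pr(X_t=v)\ge2^{1-q}$, every atom of the conditional law of $\chi$ has mass at most $\frac12$, so $\Pr(c\ne0\mid I)\ge\frac12$. For all other pairs, replace $c$ by $(1,0,\dots,0)$. The seminorm then becomes $\|\cdot\|_1/m$, which is at most $2$ on every increment. The probabilities of these pairs sum to at most $2$. The total is therefore at most $2q+4\le6q$.
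\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-sub}}

\begin{proof}
Write $Xp=(\ip p{x_j})_j$ and $\zeta=\sum_ic_ix_{j_i}$, so that $\|Xp\|_*=\E|\ip p\zeta|$. We first show that
\begin{equation}\label{eq-zeta}
\E\|\Pi_S\zeta\|\ge\tfrac14\qquad\text{whenever }\dim S\ge2q .
\end{equation}
Fix $i$ and condition on the other indices. The orthogonal complement in $S$ of the vectors $\Pi_Sx_{j_l}$, $l\ne i$, has dimension at least $q$. Thus $\Pi_Sx_{j_i}$ is at distance less than $1$ from their span with probability at most $1/(2q)$. With probability at least $\frac12$ over $I$, this happens for no $i$, and then $\|\Pi_S\zeta\|\ge\max_i|c_i|$. This proves \eqref{eq-zeta}.

Put $k=2q+2$ and $\mathsf n(p)=\min_{s,t}\|Xp+s\mathbf 1+tY\|_*$. For $\eta>0$, consider the convex body $K=\{p:\mathsf n(p)+\eta\|p\|\le1\}$. Choose $p_1,\dots,p_k\in K$ spanning a parallelepiped of maximal $k$-dimensional volume. Let $h_i>0$ be the distance from $p_i$ to the span of the others, and suppose $h_1=\min_ih_i$. By maximality, every point of $K$ is within $h_1$ of $V_\eta=\operatorname{span}\{p_2,\dots,p_k\}$.

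Let $(s_i,t_i)$ attain $\mathsf n(p_i)$. The subspace
\[
S=\Big\{\sum_ia_ip_i:\ \sum_ia_is_i=\sum_ia_it_i=0\Big\}
\]
has dimension at least $2q$. For a unit vector $p=\sum_ia_ip_i$ in $S$, we have $|a_i|\le1/h_1$, and hence $\|Xp\|_*\le k/h_1$. Summing over an orthonormal basis of $S$ and using \eqref{eq-zeta} gives $\frac14\le k^2/h_1$. Therefore
\[
\dist(p,V_\eta)\le4k^2\big(\mathsf n(p)+\eta\|p\|\big)\qquad\text{for all }p .
\]
Let $\eta\to0$ along a sequence for which $V_\eta$ converges, and use $\mathsf n(p)\le|y|_*$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-bal}}

\begin{proof}
Repeatedly delete a set $\{f_i>0\}$ whose remaining measure is positive but less than $1/(2Q)$. There are at most $Q$ deletions, so the remaining set $\Omega'$ has measure at least $\frac12$. Discard the functions that vanish almost everywhere on $\Omega'$. There is an $\eta\in(0,1)$ such that each remaining $f_i$ is at least $\eta$ on a subset of $\Omega'$ of measure at least $1/(3Q)$. Consider
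\[
\Psi(t)=\int_{\Omega'}\log\Big(1+\sum_ie^{t_i}f_i\Big)\mathrm d\nu-\frac1{4Q^2}\sum_it_i .
\]
With $t^*=\max\{0,\max_it_i\}$, we have
\[
\Psi(t)\ge\frac{t^*+\log\eta}{3Q}-\frac{t^*}{4Q}+\frac1{4Q^2}\sum_i\max\{-t_i,0\}.
\]
So $\Psi$ is coercive and has a minimizer $t$. Put $h=\mathbf 1_{\Omega'}/(1+\sum_ie^{t_i}f_i)$. Stationarity gives $\int e^{t_i}f_ih\,\mathrm d\nu=1/(4Q^2)$, while $e^{t_i}f_ih\le1$ pointwise. The measure $\rho\propto h\nu$ has the required property.
\end{proof}

\subsubsection{Formal Proof of Theorem~\ref{thm-curvature}}

\begin{proof}
\textbf{Step 1: Backpropagation as a nonnegative matrix product.}
Let $G\in\mathcal G$ and $x=z+\tau G$. Let $\alpha_i\in\R_+^2$ be the subgradient of least norm of $\bar\sigma_i$ at $a_i(x)$, and put $\alpha_i^0=u_i(x)-\ip{\alpha_i}{a_i(x)}$. These are bounded Borel functions of $G$. The slack
\[
\pi_i(x')=u_i(x')-\ip{\alpha_i}{a_i(x')}-\alpha_i^0
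\]
is nonnegative and vanishes at $x'=x$. By Definition~\ref{def-net},
\begin{equation}\label{eq-expand}
u_i(x')=\sum_{l<i}\ip{\alpha_i}{v_{il}}u_l(x')+\pi_i(x')+(\text{an affine function of }x').
\end{equation}

Introduce $N+m$ \emph{states}: the units $i\in[N]$, and one sink for each $j\in[m]$. Let $L=2^H$ be the least power of two that is at least $\max\{N,2\}$. For $1\le t\le N$, let $W_t=W_t(G)$ be the identity matrix on the states, except in the row of the unit $i=N+1-t$. That row has entry $\ip{\alpha_i}{v_{il}}$ at each unit $l<i$, entry $\pi_i(x_j)$ at sink $j$, and zeros elsewhere. For $N<t\le L$, let $W_t$ be the identity. Write $W_{s,t}=W_{s+1}\cdots W_t$. These matrices are nonnegative and have three properties.

\begin{enumerate}[label=(P\arabic*)]
\item Each row of $W_t(G)$ is a fixed affine function of three scalars that depend on $G$, namely $\alpha_i$ and $\alpha_i^0$.
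\item The row of unit $N$ in $W_{0,L}$ is supported on the sinks, and its entry at sink $j$ is $D_\varphi(x_j,x)$. Indeed, substituting \eqref{eq-expand} for $i=N,\dots,1$ writes $\varphi$ as an affine function plus a nonnegative combination of the $\pi_i$. The affine function lies below $\varphi$ and touches it at $x$, so it is the tangent plane.
\item Let $\mathcal A=\{(\ip p{x_j}+s)_j:p\in\R^d,s\in\R\}\subset\R^m$ and $\lambda\in\mathcal A^\perp$. Define $\psi(i)=\sum_j\lambda_ju_i(x_j)$ on units and $\psi(j)=\lambda_j$ on sinks. Then $W_t(G)\psi=\psi$ for all $t$ and $G$, by \eqref{eq-expand}.
\end{enumerate}

\textbf{Step 2: Records and the measure $\rho$.}
For $0\le t\le L$, let $\mathcal T(t)=\{2^\ell\lfloor t/2^\ell\rfloor:\ell\ge0\}$. This set contains $0$ and $t$ and has at most $H+1$ elements. A \emph{record} at time $t$ is a list of states $\omega=(e_s)_{s\in\mathcal T(t)}$ in which $e_0$ is the unit $N$. Its weight is
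\[
f_\omega(G)=\prod W_{s,s'}(G)(e_s,e_{s'}),
\]
where the product is over consecutive elements $s<s'$ of $\mathcal T(t)$. The only record $\omega_0$ at time $0$ has weight $1$.

A \emph{block} of level $\ell$ is an interval $B=(s,t]\subseteq(0,L]$ with $t-s=2^\ell$ and $2^\ell\mid s$. For such a block, $\mathcal T(t)\setminus\{t\}$ is an initial segment of $\mathcal T(s)$. Given a record $\omega$ at time $s$ and a state $e$, let $\omega\circ_Be$ be the record at time $t$ that keeps this initial segment and appends $e$. Put $f_{B,\omega,e}=f_\omega W_{s,t}(e_s,e)$. Summing over the discarded entries is matrix multiplication, so every record $\omega'$ at time $t$ with last state $e$ satisfies
\begin{equation}\label{eq-flow}
\sum_{\omega:\ \omega\circ_Be=\omega'}f_{B,\omega,e}=f_{\omega'} .
\end{equation}
If $\ell\ge1$, split $B$ into halves $B'=(s,u]$ and $B''=(u,t]$. Then $\mathcal T(u)=\mathcal T(s)\cup\{u\}$, so nothing is discarded at the midpoint. Writing $\omega w=\omega\circ_{B'}w$, we get
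\begin{equation}\label{eq-halves}
f_{B',\omega,w}=f_{\omega w},\qquad f_{B,\omega,e}=\sum_wf_{B'',\omega w,e},\qquad(\omega w)\circ_{B''}e=\omega\circ_Be .
\end{equation}

The number $Q$ of functions $f_\omega$ and $f_{B,\omega,e}$ is at most $4L(N+m)^{H+1}$. If $C$ is large enough, then $4Q^2\le2^q$ and $H\le\sqrt q$. Apply Lemma~\ref{lem-bal} to these functions, with $\nu$ equal to $\gamma$ conditioned on $\mathcal G$. This defines $\rho$, and all expectations over $G$ below are under $\rho$.

For each listed $f$ with $\E f>0$, the probability measure $f\rho/\E f$ is at most $e^{2q}\gamma$. For a unit vector $\theta$, we have $\int e^{\ip\theta G^2/4}\mathrm d\gamma=\sqrt2$. Jensen's inequality gives
\begin{equation}\label{eq-delta}
\frac{\E[f\ip\theta G^2]}{\E f}\le4\log(\sqrt2e^{2q})\le10q,\qquad\text{so}\quad\delta(f):=\frac{\E[fG]}{\E f}\quad\text{has}\quad\|\delta(f)\|\le\sqrt{10q}.
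\end{equation}
The case $f=1$ gives $\E GG^\top\preceq10qI_d$. Write $b_\omega=\E f_\omega$ and $b_{B,\omega,e}=\E f_{B,\omega,e}$. From now on we omit records and summands whose weight $b$ is zero.

\textbf{Step 3: Splitting the covariance.}
A \emph{task} is a pair $(B,\omega)$, where $\omega$ is a record at the left end of the block $B$. Its children are $(B',\omega)$ and the pairs $(B'',\omega w)$. The tasks form a tree with root $((0,L],\omega_0)$.

Define vectors $Y_\omega\in\R_+^m$ backward in time. A record at time $L$ ends in a sink $j$ by (P2), and we let $Y_\omega$ be the $j$th coordinate vector. For earlier times, impose
\begin{equation}\label{eq-Y}
b_\omega Y_\omega=\sum_eb_{B,\omega,e}\,Y_{\omega\circ_Be}
\end{equation}
for blocks of length one. By \eqref{eq-halves} and induction on the level, \eqref{eq-Y} then holds for every task. At the root it gives $(Y_{\omega_0})_j=\E D_\varphi(x_j,z+\tau G)\le D$.

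Define the $m\times d$ matrices
\begin{equation}\label{eq-R}
R_{B,\omega}=\sum_eb_{B,\omega,e}\,Y_{\omega\circ_Be}\big(\delta(f_{B,\omega,e})-\delta(f_\omega)\big)^\top
=\sum_eY_{\omega\circ_Be}\,\E[f_{B,\omega,e}G]^\top-Y_\omega\,\E[f_\omega G]^\top .
\end{equation}
The second form and \eqref{eq-halves} show that
\begin{equation}\label{eq-add}
R_{B,\omega}=R_{B',\omega}+\sum_wR_{B'',\omega w} .
\end{equation}

For $\lambda$ and $\psi$ as in (P3), backward induction gives $\ip\lambda{Y_\omega}=\psi(e)$, where $e$ is the last state of $\omega$. Hence
\[
\lambda^\top R_{B,\omega}=\E\big[f_\omega\,(W_{s,t}\psi)(e_s)\,(G-\delta(f_\omega))^\top\big]=\psi(e_s)\,\E\big[f_\omega(G-\delta(f_\omega))^\top\big]=0 .
\]
Thus $R_{B,\omega}\theta\in\mathcal A$ for every $\theta\in\R^d$. Since the $x_j$ affinely span $\R^d$, each element of $\mathcal A$ has a unique slope $p$. Let $M_{B,\omega}$ be the $d\times d$ matrix that sends $\theta$ to the slope of $R_{B,\omega}\theta$. These matrices also satisfy \eqref{eq-add}.

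At level zero, $M_{B,\omega}$ has rank at most three by (P1), because the constant part of the row contributes nothing to \eqref{eq-R}. At the root, (P2) shows that the $j$th entry of $R\theta$ is $\Cov(D_\varphi(x_j,z+\tau G),\ip\theta G)$. Therefore
\begin{equation}\label{eq-root}
M_{\mathrm{root}}=-\Cov\big(\nabla\varphi(z+\tau G),G\big).
\end{equation}

\textbf{Step 4: A subspace for each task.}
If $Y_{\omega_0}=0$, then $M_{\mathrm{root}}=0$ and we are done. Otherwise fix a level $\ell\in[H]$. Consider the records with $Y_\omega\ne0$ at the times $0,2^\ell,2\cdot2^\ell,\dots,L$. By \eqref{eq-flow} and \eqref{eq-Y}, they carry a Markov chain with
\[
\Pr(\omega)=\frac{b_\omega\|Y_\omega\|_1}{\|Y_{\omega_0}\|_1},\qquad
\Pr(\omega\to\omega\circ_Be)=\frac{b_{B,\omega,e}\|Y_{\omega\circ_Be}\|_1}{b_\omega\|Y_\omega\|_1},
\]
and $\Theta_\omega=mY_\omega/\|Y_\omega\|_1$ is a martingale. There are at most $Q\le2^q$ time--state pairs. Lemma~\ref{lem-mart} gives a seminorm $\|\cdot\|_{B,\omega}$ for each level-$\ell$ task with $Y_\omega\ne0$. Put
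\[
|y|_{B,\omega}=\min_{a\in\R}\|y-aY_\omega\|_{B,\omega},\qquad
\Gamma_{B,\omega}=\sum_eb_{B,\omega,e}\,|Y_{\omega\circ_Be}|_{B,\omega}.
\]
For a successor $\omega'$ with $Y_{\omega'}\ne0$, we have $|Y_{\omega'}|_{B,\omega}\le m^{-1}\|Y_{\omega'}\|_1\|\Theta_{\omega'}-\Theta_\omega\|_{B,\omega}$. The lemma therefore yields
\begin{equation}\label{eq-budget}
\sum_{(B,\omega)\text{ of level }\ell}\Gamma_{B,\omega}\le6q\,\frac{\|Y_{\omega_0}\|_1}m\le6qD .
\end{equation}
Let $V_{B,\omega}$ be the subspace given by Lemma~\ref{lem-sub} for this seminorm and $Y=Y_\omega$. For a task with $Y_\omega=0$, the matrices of all its children vanish by \eqref{eq-Y} and nonnegativity, and we set $\Gamma_{B,\omega}=0$ and $V_{B,\omega}=\{0\}$.

We now bound the children of a task in the seminorm of their parent. By \eqref{eq-delta}, the first form of \eqref{eq-R}, and \eqref{eq-halves},
\[
\sum_w\sup_{\|\theta\|=1}|R_{B'',\omega w}\theta|_{B,\omega}\le2\sqrt{10q}\sum_{w,e}b_{B'',\omega w,e}\,|Y_{\omega\circ_Be}|_{B,\omega}=2\sqrt{10q}\,\Gamma_{B,\omega}.
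\]
For the first child, we also use \eqref{eq-Y} for the tasks $(B'',\omega w)$ to get
\[
\sup_{\|\theta\|=1}|R_{B',\omega}\theta|_{B,\omega}\le2\sqrt{10q}\sum_wb_{\omega w}|Y_{\omega w}|_{B,\omega}\le2\sqrt{10q}\,\Gamma_{B,\omega}.
\]
Lemma~\ref{lem-sub} converts these two bounds into
\begin{equation}\label{eq-children}
\sum_{\mathsf c\text{ child of }(B,\omega)}\big\|\Pi_{V_{B,\omega}^\perp}M_{\mathsf c}\big\|_{\mathrm{op}}\le16(2q+2)^2\sqrt{10q}\;\Gamma_{B,\omega}.
\end{equation}

\textbf{Step 5: Telescoping over levels.}
For a task $\mathsf t$ of level zero, let $V_{\mathsf t}$ be the range of $M_{\mathsf t}$. Its dimension is at most $3\le2q+1$. For every task $\mathsf t$, let $P_{\mathsf t}$ be the orthogonal projection onto the sum of $V_{\mathsf t}$ and the subspaces of all its ancestors. Define
\[
\Lambda_\ell=\sum_{\mathsf t\text{ of level }\ell}\tr\big((I_d-P_{\mathsf t})M_{\mathsf t}\big).
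\]
Then $\Lambda_0=0$, and \eqref{eq-add} gives
\[
\Lambda_\ell-\Lambda_{\ell-1}=\sum_{\mathsf t\text{ of level }\ell}\ \sum_{\mathsf c\text{ child of }\mathsf t}\tr\big((P_{\mathsf c}-P_{\mathsf t})M_{\mathsf c}\big).
\]
Each $P_{\mathsf c}-P_{\mathsf t}$ is an orthogonal projection of rank at most $2q+1$ that annihilates $V_{\mathsf t}$. The corresponding trace is therefore at most $(2q+1)\|\Pi_{V_{\mathsf t}^\perp}M_{\mathsf c}\|_{\mathrm{op}}$ in absolute value. By \eqref{eq-children} and \eqref{eq-budget},
\[
|\Lambda_H|\le H\cdot(2q+1)\cdot16(2q+2)^2\sqrt{10q}\cdot6qD\le Cq^5D
\]
for a sufficiently large absolute constant $C$. In view of \eqref{eq-root}, this is the assertion with $V=V_{\mathrm{root}}$.
\end{proof}

\end{document}
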